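# Gradient Temporal Difference with Arbitrary Momentum: The Optimal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb and Bhatnagar proved that gradient temporal difference (Gradient TD) algorithms still converge when a heavy ball term is added, and asked how much momentum gains. We determine, up to absolute constants, the best rate at which GTD can reduce its initial error under any linear momentum scheme and any deterministic schedule. Consider i.i.d. problems with at most $d$ features, distribution shift at most $\zeta$, and a TD matrix whose singular values are at least $1/\kappa$. The optimal worst-case time constant is

$$
\tau=\kappa\sqrt{d_*}\,\Big(1+\zeta\kappa+\log\frac{\kappa}{d_*}\Big),\qquad d_*=\min\Big\{d,\ \frac1{\zeta+1/\kappa}\Big\}.
$$

The lower bound allows unlimited memory and any number of timescales. The upper bound uses constant coefficients and $O(\log\kappa)$ vectors. For on-policy problems of fixed dimension the optimum is $\kappa\log\kappa$, whereas a constant heavy ball term cannot improve on $\kappa^2$. For unrestricted off-policy problems, no momentum scheme improves on $\kappa^2$.

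## 1 Introduction

Policy evaluation in reinforcement learning is the task of estimating the value function of a fixed policy from sampled transitions. With linear features, it amounts to solving a system $A\theta=b$ from noisy samples of $A$ and $b$. TD learning can diverge on this task when the states are sampled off-policy. The Gradient TD algorithms (Sutton, Szepesvári and Maei 2008; Sutton et al. 2009) avoid divergence by multiplying the residual by a sample of $A^T$. This squares the singular values. If the smallest singular value of $A$ is $1/\kappa$, then GTD with step-sizes of order one needs about $\kappa^2$ steps to reduce its initial error by a constant factor.

In deterministic optimization, momentum removes such a square (Polyak 1964). Deb and Bhatnagar (2021a) added a heavy ball term to the Gradient TD algorithms and proved almost sure convergence on one and on three timescales. A sequel treats any number of timescales (Deb and Bhatnagar 2021b). Their experiments show a faster initial decrease of the error, and they leave open the size of the possible benefit.

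We answer this for GTD with the most general linear form of momentum, in which each iterate is an arbitrary weighted sum of past update directions. We measure speed by the *time constant*, the number of samples needed per constant-factor reduction of the initial mean square error.

### 1.1 Our Contribution

- We prove that every such rule has worst-case relative error at least $\exp(-Cn/\tau)$ after $n$ samples (Theorem 4). The proof shows that sampling noise restricts the growth of the rule's error polynomial in the complex plane.
- We show that one heavy ball term with constant parameters has time constant $\Omega(\kappa^2)$, already on-policy with two features (Proposition 5).
- We construct a rule with time constant $O(\tau)$ (Theorem 7). It requires neither symmetry of $A$ nor reversibility of the chain.

The formula for $\tau$ has the following special cases.

| Problems | Optimal time constant |
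|---|---|
| On-policy, fixed $d\ge2$ | $\kappa\log\kappa$ |
| On-policy, $d\le\kappa$ | $\kappa\sqrt d\,(1+\log(\kappa/d))$ |
| Shift $\zeta$, fixed $d\ge 2$ | $\zeta\kappa^2+\kappa\log\kappa$ |
| Shift $\zeta$, unrestricted dimension | $\kappa^2\sqrt{\zeta+1/\kappa}$ |
| Unrestricted shift | $\kappa^2$ |

## 2 Preliminaries

We consider a finite Markov reward process with discount factor $\gamma\in[0,1)$. A sample $(\phi_t,r_{t+1},\phi_t')$ consists of the feature of a state drawn from a fixed distribution, a reward, and the feature of the successor state under the target policy. Put

$$
\psi_t=\phi_t-\gamma\phi_t',\qquad A_t=\phi_t\psi_t^T,\qquad A=\mathbb E[A_t],\qquad \delta_t=r_{t+1}-\psi_t^T\theta_t .
$$

Our $A$ is $-\bar A$ in the notation of Deb and Bhatnagar. Fix $\kappa\ge4$, $\zeta\in[0,1]$ and an integer $d\ge2$. Let $\mathcal P(\kappa,\zeta,d)$ be the class of problems that satisfy the following assumptions.

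**A1.** The samples are i.i.d. and the rewards are bounded. The features have dimension at most $d$ and Euclidean norm at most $1$.

**A2.** All singular values of $A$ are at least $1/\kappa$.

**A3.** $\gamma^2\,\mathbb E[\phi_t'\phi_t'^T]\preceq\mathbb E[\phi_t\phi_t^T]+\zeta I$.

On-policy problems satisfy A3 with $\zeta=0$, because $\phi_t$ and $\phi_t'$ have the same law. Every problem satisfying A1 satisfies A3 with $\zeta=1$.

The TD solution is $\theta^*=A^{-1}\mathbb E[r_{t+1}\phi_t]$. We write

$$
e_t=\theta_t-\theta^*,\qquad \xi_t=(r_{t+1}-\psi_t^T\theta^*)\phi_t,\qquad \varsigma^2=\mathbb E\|\xi_t\|^2 .
$$

Then $\mathbb E\xi_t=0$ and $\delta_t\phi_t=\xi_t-A_te_t$. A problem is *noiseless* if $\varsigma=0$. Its transitions are still random.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. With $d_*$ as in the abstract, set

$$
L=1+\log(\kappa/d_*),\qquad \Lambda=\zeta\kappa+L,\qquad \tau=\kappa\sqrt{d_*}\,\Lambda .
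$$

We have $4/5\le d_*\le\kappa$, $L\ge1$ and $\kappa\lesssim\tau\lesssim\kappa^2$.

**Lemma 1.** *Let $H=\mathbb E[\psi_t\psi_t^T]$. Then $\|A\|\le2$, $\operatorname{tr}H\le4$, and for every $\epsilon>0$,*

$$
H\preceq A+A^T+\zeta I\preceq(\zeta+\epsilon)I+A^TA/\epsilon .
$$

*Proof.* The first two claims follow from $\|\phi_t\|\le 1$ and $\|\psi_t\|\le2$. Expanding gives $H=A+A^T+\gamma^2\mathbb E[\phi_t'\phi_t'^T]-\mathbb E[\phi_t\phi_t^T]$. Now use A3 and $(A-\epsilon I)^T(A-\epsilon I)\succeq0$. ∎

## 3 Gradient TD with Arbitrary Momentum

All iterates start at zero. The GTD-M algorithm of Deb and Bhatnagar is

$$
\theta_{t+1}=\theta_t+\alpha_tA_t^Tu_t+\eta_t(\theta_t-\theta_{t-1}),\qquad u_{t+1}=u_t+\beta_t(\delta_t\phi_t-u_t). \tag{1}
$$

We call a recursion a **GTD-type rule** if

$$
\theta_t=\sum_{j<t}a_{tj}\,A_j^Tu_j,\qquad u_t=\sum_{j<t}a'_{tj}\,\delta_j\phi_j \tag{2}
$$

for deterministic real coefficients. These may depend on $\kappa,\zeta,d$ and the number $n$ of samples.

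Unrolling (1) gives (2) for every schedule, including the one-timescale and three-timescale choices. The class also contains Nesterov momentum, negative momentum, momentum on both iterates, mini-batches, scheduled restarts and iterate averaging. It excludes data-dependent or coordinate-wise coefficients, projections and reuse of samples. It also excludes TDC, which contains TD(0) as a special case.

We next define the rule that attains the optimal rate. Given $0<\beta\le1/4$, let $N$ be the largest integer with $2^N\beta\le1/2$. Put

$$
\alpha=\kappa^2\beta,\qquad \beta_k=2^k\beta,\qquad E_k(z)=\frac{\beta_k}{z-1+\beta_k}\qquad(0\le k\le N).
$$

Thus $E_k$ is the transfer function of a moving average with step-size $\beta_k$. Define

$$
K=\alpha\Big(E_0+\frac1L\sum_{k=1}^N2^{-k}E_k\Big),\qquad B=\sum_{k=0}^Nb_kE_k, \tag{3}
$$

where $b_0=1$ and $b_k=L^{-1/2}\,2^{-k/2}(1+k/L)^{-1}$ for $k\ge1$.

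The residues of $B$ are positive. Its finite zeros are therefore $N$ simple zeros $\eta_1,\dots,\eta_N\in(1/2,1)$, one between each pair of adjacent poles. With $\eta_0=0$, partial fractions give real numbers $\alpha_0,\dots,\alpha_N$ such that

$$
\frac{K(z)}{B(z)}=\sum_{k=0}^N\frac{\alpha_kz}{z-\eta_k}.
$$

GTD with multiple momenta (**GTD-MM**) is the recursion

$$
\begin{aligned}
u^k_{t+1}&=u_t^k+\beta_k(\delta_t\phi_t-u_t^k), & u_t&=\sum_{k=0}^Nb_ku_t^k,\\
v^k_{t+1}&=\eta_kv_t^k+\alpha_kA_t^Tu_t, & \theta_{t+1}&=\theta_t+\sum_{k=0}^Nv^k_{t+1}.
\end{aligned}\tag{4}
$$

It is a GTD-type rule and costs $O(d\log(1/\beta))$ per sample. The mean of $\theta_t$ depends on the filters only through $K$. The filter $B$ controls how sampling noise passes between the two updates.

## 4 Convergence Analysis

### 4.1 Lower Bound for Arbitrary Momentum

Fix a GTD-type rule and a number $n$ of samples. On a noiseless problem, unrolling (2) gives

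$$
e_n=\sum_{k\ge0}\ \sum_{0\le t_1<\dots<t_{2k}<n}c(t_1,\dots,t_{2k})\,A_{t_{2k}}^TA_{t_{2k-1}}\cdots A_{t_2}^TA_{t_1}\,e_0 . \tag{5}
$$

The coefficients depend only on the rule, and the empty product has coefficient $1$. Replacing every matrix in (5) by a scalar $w$ gives $p(w)e_0$, where $p$ is an **even** polynomial with $p(0)=1$.

The first lemma shows that the mean square error on one real problem controls $p$ on a whole complex circle. Let $f_0,\dots,f_m$ be the standard basis of $\mathbb R^{m+1}$.

**Lemma 2.** *Consider a noiseless problem in $\mathbb R^{m+1}$ with $A=\sigma I$ and $0\ne\theta^*\in\mathbb Rf_0$. Suppose that there are centered orthonormal random variables $Z_1,\dots,Z_m$, defined jointly with a sample, and $h>0$, such that*

$$
\mathbb E[Z_jA_t]=h\,f_0f_j^T\qquad(1\le j\le m).
$$

*Then for every real $\vartheta$,*

$$
|p(\sigma\mathrm e^{i\vartheta})|^2\le\frac{\mathbb E\|e_n\|^2}{\|e_0\|^2}\,\exp\Big(\frac{4n\sigma^2\sin^2\vartheta}{h^2\sqrt m}\Big).
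$$

*Proof.* By linearity, take $e_0=f_0$. Substitute $\sigma I+Q_t$ for $A_t$ in (5), where $Q_t=f_0g_t^T$ and $g_t$ is any complex vector in the span of $f_1,\dots,f_m$. Transposes are taken without conjugation. For $v$ in that span,

$$
Q_tf_0=0,\qquad Q_t^Tf_0=g_t,\qquad Q_tv=(g_t^Tv)f_0,\qquad Q_t^Tv=0 .
$$

After expansion, the only surviving products alternate between $Q^T$ and $Q$, with $Q^T$ applied first. The result is

$$
\sum_{S\subseteq\{0,\dots,n-1\}}w_SW_S,\qquad W_{\{s_1<s_2<\cdots\}}=\cdots Q_{s_3}^TQ_{s_2}Q_{s_1}^Tf_0 , \tag{6}
$$

where the real numbers $w_S$ depend only on the rule and on $\sigma$. We use (6) twice.

First, let $Z_{t,j}$ be the variables attached to sample $t$. Let $\Pi_t$ be the $L^2$ projection, for that sample, onto the span of $1,Z_{t,1},\dots,Z_{t,m}$. Applied entrywise, it sends $A_t$ to $\sigma I+Q_t$ with $g_t=h\sum_jZ_{t,j}f_j$. No sample appears twice in a product in (5). Hence the orthogonal projection $\bigotimes_t\Pi_t$ sends $e_n$ to (6).

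If $S\ne S'$, then $W_S^TW_{S'}$ is linear in some $g_t$ and has mean zero. Also, $\mathbb E\|g_t\|^2=h^2m$, and $\mathbb E(g_t^Tv)^2=h^2\|v\|^2$ for $v\perp f_0$. Thus $\mathbb E\|W_S\|^2=h^{2|S|}m^{\lceil|S|/2\rceil}$, and

$$
\mathbb E\|e_n\|^2\ge\sum_Sw_S^2\,(h^2\sqrt m)^{|S|}. \tag{7}
$$

Second, put $q=\mathrm e^{i\vartheta}$ and $z=\sigma(q-1/q)$, and take $g_t=zf_1$ for all $t$. Then $W_S=z^{|S|}f_{|S|\bmod2}$. On the span of $f_0,f_1$, each $A_t$ is replaced by the same matrix $T$, with

$$
T^TT=\begin{pmatrix}\sigma^2&\sigma z\\ \sigma z&\sigma^2+z^2\end{pmatrix},\qquad (1,q)\,T^TT=\sigma^2q^2\,(1,q).
$$

Multiplying (5) and (6) by this left eigenvector gives

$$
p(\sigma q)=\sum_Sw_S\,z^{|S|}q^{|S|\bmod2}.
$$

By Cauchy–Schwarz and (7),

$$
|p(\sigma q)|^2\le\mathbb E\|e_n\|^2\Big(1+\frac{|z|^2}{h^2\sqrt m}\Big)^n .
$$

Since $|z|=2\sigma|\sin\vartheta|$, the claim follows. ∎

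The next lemma gains a logarithm when such bounds hold over a range of radii. This is where evenness is used.

**Lemma 3.** *Let $U$ be an even subharmonic function on $\mathbb C$, and let $a\ge0$ and $R\ge1$. If $U(\varrho\mathrm e^{i\omega})\le a\varrho\cos^2\omega$ for $1\le\varrho\le R$ and all $\omega$, then $U(0)\le Ca/(1+\log R)$.*

*Proof.* Let $M=\max_{|w|=1}U$. The maximum principle gives $U(0)\le M\le a$. We may therefore assume $M>0$ and $R>64$.

For $w=\varrho\mathrm e^{i\omega}$, write $l=\log(R/\varrho)$. On the bounded open set

$$
\Omega=\{\varrho>1,\ |\omega|<\pi/2,\ l\cos\omega>\pi\},
$$

consider the harmonic function

$$
V(w)=\operatorname{Re}\frac{w}{\log(R/w)}=\varrho\,\frac{l\cos\omega-\omega\sin\omega}{l^2+\omega^2}.
$$

On $\overline\Omega$ we have $\omega\sin\omega\le\frac12l\cos\omega$ and $\omega^2\le l^2/4$. Hence

$$
\frac{2\varrho\cos\omega}{5l}\le V\le\frac\varrho l .
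$$

Where the boundary has $l\cos\omega=\pi$, we get $U\le\pi a\varrho\cos\omega/l\le8aV$. Where it has $\varrho=1$, we get $U\le M\le\sqrt2M\operatorname{Re}w^{-1/2}$. Both majorants are nonnegative and harmonic, so

$$
U\le8aV+\sqrt2M\operatorname{Re}w^{-1/2}\quad\text{in }\Omega .
$$

Now take $\varrho=8$ and $|\omega|\le\pi/2$, so that $l=\log(R/8)$. Inside $\Omega$ we obtain $U\le64a/l+M/2$. Outside $\Omega$ we have $\cos\omega\le\pi/l$, so $U\le8\pi a/l$. By evenness, $U\le64a/l+M/2$ on the whole circle $\varrho=8$. The maximum principle gives $M\le64a/l+M/2$, that is, $M\le128a/\log(R/8)$. ∎

**Theorem 4.** *For every GTD-type rule and every $n$, there is a noiseless problem in $\mathcal P(\kappa,\zeta,d)$, with rewards in $[-1,1]$ and $\theta^*\neq0$, on which*

$$
\mathbb E\|\theta_n-\theta^*\|^2\ge\exp(-Cn/\tau)\,\|\theta^*\|^2 .
$$

*If $\zeta=0$, the problem can be taken on-policy.*

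*Proof.* Set

$$
\mu=\min\{\zeta,1/4\}+1/\kappa,\qquad m=\min\{d-1,\lfloor1/(2\mu)\rfloor\}.
$$

Then $1\le m\le\kappa/2$, $m\asymp d_*$ and $\kappa\mu\asymp1+\zeta\kappa$. Let $Y=\{\pm f_1,\dots,\pm f_m\}$. We use two constructions.

*An on-policy family.* The states are pairs $(b,y)\in\{\pm1\}\times Y$, with features $(bf_0+y)/\sqrt2$. Take $\gamma=1-1/\kappa$ and reward $\psi_t^Tf_0/2$. For $\sigma\in[1/\kappa,1/(2m)]$, define $q_0,q_1\in(0,1]$ by

$$
\gamma(1-q_0)=1-2\sigma,\qquad \gamma(1-q_1)=1-2m\sigma .
$$

In problem $P_\sigma$, a transition redraws $b$ uniformly with probability $q_0$. Independently, it redraws $y$ uniformly with probability $q_1$. The chain is irreducible, and we sample from its uniform stationary law. Then

$$
\mathbb E[\phi\phi^T]=\tfrac12\operatorname{diag}\big(1,\tfrac1mI\big),\qquad \mathbb E[\phi\phi'^T]=\tfrac12\operatorname{diag}\big(1-q_0,\tfrac{1-q_1}mI\big).
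$$

So $A=\sigma I$, and the problem is noiseless with $\theta^*=f_0/2$.

Let $\iota$ indicate that $y$ was redrawn, and put $Z_j=-\sqrt{m/q_1}\,\iota\,b\,y'_j$. Given $\iota=1$, the vector $y'$ is uniform on $Y$ and independent of $(b,y,b')$. Hence the $Z_j$ are centered and orthonormal, and

$$
\mathbb E[Z_j\phi\phi^T]=0,\qquad \mathbb E[Z_jA_t]=\frac\gamma2\sqrt{\frac{q_1}m}\,f_0f_j^T .
$$

Since $\gamma q_1=2m\sigma-1/\kappa\ge m\sigma$, Lemma 2 applies with $h^2\ge\sigma/8$.

Let $\mathcal E$ be the largest value of $\mathbb E\|e_n\|^2/\|e_0\|^2$ over this family. It is attained by continuity, and it is positive by Lemma 2 because $p\not\equiv0$. By Lemma 2, the function

$$
U(w)=\log\big(|p(iw/\kappa)|^2/\mathcal E\big)
$$

satisfies the hypotheses of Lemma 3 with $a=32n/(\kappa\sqrt m)$ and $R=\kappa/(2m)$. As $p(0)=1$ and $1+\log R\asymp L$, we get

$$
\log\frac1{\mathcal E}\le\frac{Cn}{\kappa\sqrt{d_*}\,L}. \tag{8}
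$$

This proves the theorem when $\zeta=0$.

*A problem with shift.* Take two copies of $Y$ as states, with respective features

$$
\frac{f_0+\sqrt{2m/\kappa}\;y}{\sqrt2}\qquad\text{and}\qquad\frac{f_0+\sqrt{2m\mu}\;y}{\sqrt2}.
$$

States are sampled uniformly from the first copy. Every state moves to a uniform state of the second copy. All rewards equal $1$, and $\gamma=1-2/\kappa$.

Then $A=I/\kappa$ and $\gamma^2\mathbb E[\phi'\phi'^T]-\mathbb E[\phi\phi^T]\preceq(\mu-1/\kappa)I\preceq\zeta I$. The problem is noiseless with $\theta^*=\sqrt2f_0/(1-\gamma)$. The variables $Z_j=-\sqrt m\,y'_j$ satisfy Lemma 2 with $h^2=\gamma^2\mu/2\ge\mu/8$. Since $\max_{|w|=1/\kappa}|p(w)|\ge p(0)=1$, the relative error $\mathcal E'$ on this problem satisfies

$$
\log\frac1{\mathcal E'}\le\frac{32n}{\kappa^2\mu\sqrt m}\le\frac{Cn}{\kappa\sqrt{d_*}\,(1+\zeta\kappa)}. \tag{9}
$$

The stronger of (8) and (9) proves the theorem. ∎

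**Remark 1.** The problems $P_\sigma$ share their features, rewards and discount factor, so knowing these does not help a rule to avoid (8). By Lemma 1, TD(0) with step-size $1/2$ satisfies $\mathbb E\|e_{t+1}\|^2\le(1-\sigma/2)\mathbb E\|e_t\|^2$ on all of them. The factor $\sqrt{d_*}L$ is thus a cost of the form (2).

**Remark 2.** The bound $\kappa\log\kappa$ also holds for GTD2 with arbitrary momentum, and in particular for GTD2-M. To see this, allow additional terms $a''_{tj}\phi_j\phi_j^Tu_j$, $j<t$, in $u_t$, and use $P_\sigma$ with $m=1$. Each sample still occurs at most once in each product, and $\Pi_j$ sends $\phi_j\phi_j^T$ to $I/2$. The projected recursion therefore unrolls to a rule of the form (2) that does not depend on $\sigma$. Lemma 2 and (8) hold with the polynomial of that rule.

### 4.2 Constant Heavy Ball Momentum

With constant parameters, GTD-M is far from the bound of Theorem 4. Here $P_\sigma$ is the two-feature family ($m=1$), which lies in every class $\mathcal P(\kappa,\zeta,d)$.

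**Proposition 5.** *Run (1) with constant real parameters $\alpha,\beta,\eta$. If $\mathbb Ee_n\to0$ on $P_{1/2}$, then on $P_{1/\kappa}$,*

$$
\limsup_n\|\mathbb Ee_n\|^{1/n}\ge1-24/\kappa^2 .
$$

*Proof.* Put $g=\alpha\beta$ and $b=1-\beta$. Convergence requires $g\ne0$. On $P_\sigma$,

$$
\sum_{n\ge0}\mathbb Ee_n\,z^{-n}=\frac{z(z-\eta)(z-b)}{\chi_\sigma(z)}\,e_0,\qquad \chi_\sigma(z)=(z-1)(z-\eta)(z-b)+g\sigma^2z .
$$

No nonzero root of $\chi_\sigma$ cancels against the numerator. Hence all roots of $\chi_{1/2}$ lie in the open unit disc.

For a real cubic $\chi=z^3+a_2z^2+a_1z+a_0$, this implies $\chi(1)>0$, $|a_0|<1$ and $a_1-a_0a_2<1-a_0^2$ (Jury 1964). Here these conditions read

$$
|\eta b|<1,\qquad 0<g/4<(1-\eta b)(1-\eta)(1-b).
$$

Thus $(1-\eta)(1-b)>g/8$. The roots $z_1,z_2,z_3$ of $\chi_{1/\kappa}$ then satisfy

$$
\sum_i\frac1{1-z_i}=\frac{\chi'_{1/\kappa}(1)}{\chi_{1/\kappa}(1)}=1+\frac{\kappa^2(1-\eta)(1-b)}g>\frac{\kappa^2}8 .
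$$

So some root has $|1-z_i|\le24/\kappa^2$, which proves the claim. ∎

### 4.3 A Matching Upper Bound

For $\sigma\in[1/\kappa,2]$ and complex $z$, put $s=z-1$ and $x=1+|s|/\beta$, and define

$$
D=s+\sigma^2K,\qquad F=\frac K{BD},\qquad G=\frac{\sigma K}D,\qquad J=\frac{sB}D,\qquad \bar h=\zeta+\frac x\kappa+\frac{\kappa\sigma^2}x .
$$

**Lemma 6.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\beta\le c_0/\tau$ and $\rho=1-c_1\beta$, and let $\langle\cdot\rangle$ denote the average over the circle $|z|=\rho$. Then $B$ and $D$ have no zeros in $|z|\ge\rho$, we have $|B|\lesssim1$ on the circle, and*

$$
\langle|D|^{-2}\rangle\lesssim\frac1\beta,\qquad\langle|J|^2\rangle\lesssim\beta,\qquad\langle|G|^2\rangle\lesssim\alpha,\qquad\langle|F|^2\rangle\lesssim\frac{\alpha^2}\beta, \tag{10}
$$

$$
\langle\bar h|G|^2\rangle\lesssim\beta\tau,\qquad\langle\bar h|F|^2\rangle\lesssim\beta\kappa^2\Lambda^2\,\frac{1+d_*\sigma}{\sigma+\zeta}. \tag{11}
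$$

*Proof.* See Appendix A1. ∎

**Theorem 7.** *There is an absolute $c_2>0$ such that, for $0<\beta\le c_2/\tau$, GTD-MM satisfies*

$$
\mathbb E\|\theta_n-\theta^*\|^2\le C\beta^{-4}\exp(-c\beta n)\,\|\theta^*\|^2+C\kappa^2\beta(1+\kappa^2\beta)\,\varsigma^2
$$

*for every problem in $\mathcal P(\kappa,\zeta,d)$ and every $n$.*

*Proof.* We first study the error recursion with an arbitrary $e_0$, with $\xi_t$ set to zero for $t\ge1$, and with $\xi_0$ either kept or set to zero. Write $\varsigma_0^2=\mathbb E\|\xi_0\|^2$. The other $\xi_t$ are restored in Step 4.

*Step 1: linear representation.* Define the martingale differences

$$
M_t=(A_t-A)^Tu_t,\qquad M'_t=\xi_t-(A_t-A)e_t .
$$

In formal power series $\hat e=\sum_te_tz^{-t}$, recursion (4) becomes

$$
s\hat e=ze_0+\frac KB\,(A^T\hat u+\hat M),\qquad \hat u=B\,(-A\hat e+\hat M').
$$

Put $\mathbf D=sI+KA^TA$ and

$$
\mathbf F=\frac KB\mathbf D^{-1},\qquad\mathbf G=K\mathbf D^{-1}A^T,\qquad\mathbf J=sB\,(sI+KAA^T)^{-1}.
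$$

Solving the two equations gives

$$
\hat e=z\mathbf D^{-1}e_0+\mathbf F\hat M+\mathbf G\hat M',\qquad \hat u=-zBA\mathbf D^{-1}e_0-\mathbf G^T\hat M+\mathbf J\hat M'. \tag{12}
$$

In singular vector bases of $A$, the matrices $\mathbf F,\mathbf G,\mathbf J$ are diagonal, with entries $F,G,J$ evaluated at the singular values. They are analytic in $|z|\ge\rho$ and vanish at infinity. Write $\mathbf F=\sum_{k\ge1}\mathbf F_kz^{-k}$. Parseval's identity gives $\sum_k\rho^{-2k}\mathbf F_k^TH\mathbf F_k=\langle\mathbf F^*H\mathbf F\rangle$, and likewise for the other filters.

*Step 2: two matrix bounds.* At each $z$, apply Lemma 1 with $\epsilon=x/\kappa$. This bounds $H$ by a matrix that is diagonal in the right singular basis of $A$, with entries $\bar h$. By (11),

$$
\langle\mathbf G^*H\mathbf G\rangle\preceq C\beta\tau I. \tag{13}
$$

Let $H_{ii}$ be the diagonal entries of $H$ in that basis. Lemma 1 gives $H_{ii}\le2\sigma_i+\zeta$ and $\sum_iH_{ii}\le4$. Therefore

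$$
\sum_iH_{ii}\frac{1+d_*\sigma_i}{\sigma_i+\zeta}\le\min\Big\{2d,\frac4{\zeta+1/\kappa}\Big\}+4d_*\le8d_* .
$$

By (11) again,

$$
\operatorname{tr}\big(H\langle\mathbf F^*H\mathbf F\rangle\big)\lesssim\beta\kappa^2\Lambda^2d_*=\beta\tau^2. \tag{14}
$$

*Step 3: closing the noise loop.* Fix $n$ and define the finite quantities

$$
\mathcal N=\sum_{t\le n}\rho^{-2t}\,\mathbb E\|M_t'\|^2,\qquad \mathcal U=\Big\|\sum_{t\le n}\rho^{-2t}\,\mathbb E[u_tu_t^T]\Big\| .
$$

Sample $t$ is independent of $(e_t,u_t)$, and $\|\phi_t\|\le1$. Hence

$$
\mathcal N\le2\varsigma_0^2+2\sum_{t\le n}\rho^{-2t}\,\mathbb E[e_t^THe_t],\qquad \sum_{t\le n}\rho^{-2t}\,\mathbb E[M_tM_t^T]\preceq\mathcal UH . \tag{15}
$$

We bound the three terms of each formula in (12) separately. Within each convolution, the martingale differences are orthogonal. For example, (15) gives

$$
\sum_{t\le n}\rho^{-2t}\,\mathbb E\Big\|H^{1/2}\sum_{j<t}\mathbf F_{t-j}M_j\Big\|^2\le\mathcal U\operatorname{tr}\big(H\langle\mathbf F^*H\mathbf F\rangle\big).
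$$

In the same way, $\mathbf G\hat M'$ contributes at most $\mathcal N\|\langle\mathbf G^*H\mathbf G\rangle\|$ to the first sum in (15). The terms $\mathbf G^T\hat M$ and $\mathbf J\hat M'$ contribute at most $\mathcal U\|\langle\mathbf G^*H\mathbf G\rangle\|$ and $\mathcal N\|\langle\mathbf J^*\mathbf J\rangle\|$ to $\mathcal U$. The terms containing $e_0$ contribute $O(\|e_0\|^2/\beta)$. By (10), (13) and (14),

$$
\mathcal N\lesssim\varsigma_0^2+\frac{\|e_0\|^2}\beta+\beta\tau\,\mathcal N+\beta\tau^2\,\mathcal U,\qquad \mathcal U\lesssim\frac{\|e_0\|^2}\beta+\beta\tau\,\mathcal U+\beta\,\mathcal N .
$$

Take $c_2\le c_0$ small enough. The second inequality gives $\mathcal U\lesssim\|e_0\|^2/\beta+\beta\mathcal N$. Substituting into the first and absorbing the multiples of $\mathcal N$, we get

$$
\mathcal N+\mathcal U/\beta\lesssim\varsigma_0^2+\beta^{-2}\|e_0\|^2 .
$$

Apply (12) once more, using (10), $\operatorname{tr}H\le4$ and $\alpha\lesssim1/\beta$:

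$$
\sum_{t\le n}\rho^{-2t}\,\mathbb E\|e_t\|^2\lesssim\frac{\|e_0\|^2}\beta+\frac{\alpha^2}\beta\mathcal U+\alpha\mathcal N\lesssim\beta^{-4}\|e_0\|^2+\alpha(1+\alpha)\varsigma_0^2 . \tag{16}
$$

*Step 4: superposition.* The true error is

$$
e_n=e_n^{\rm init}+\sum_{j<n}e_n^{(j)},
$$

where $e^{\rm init}$ is the response to $e_0=-\theta^*$ alone and $e^{(j)}$ is the response to $\xi_j$ alone. By (16), $\mathbb E\|e_n^{\rm init}\|^2\lesssim\beta^{-4}\rho^{2n}\|\theta^*\|^2$.

Each $e_n^{(j)}$ is a linear function of the centered vector $\xi_j$, with coefficients depending only on later samples. These responses are therefore orthogonal. Moreover, $e_n^{(j)}$ has the law of $e_{n-j}^{(0)}$. So (16) with $e_0=0$ gives

$$
\mathbb E\Big\|\sum_{j<n}e_n^{(j)}\Big\|^2=\sum_{t=1}^n\mathbb E\|e_t^{(0)}\|^2\lesssim\alpha(1+\alpha)\varsigma^2 .
$$

Since $\alpha=\kappa^2\beta$, the theorem follows. ∎

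**Corollary 8.** *Let $0<\varepsilon\le1/\kappa$. The least $n$ for which some GTD-type rule achieves $\mathbb E\|\theta_n-\theta^*\|^2\le\varepsilon\|\theta^*\|^2$ on all noiseless problems in $\mathcal P(\kappa,\zeta,d)$ is $\Theta(\tau\log(1/\varepsilon))$.*

*Proof.* Theorem 4 gives the lower bound. For the upper bound, take $\beta=c_2/\tau$ in Theorem 7 and use $\log\tau\lesssim\log\kappa\le\log(1/\varepsilon)$. ∎

**Remark 3.** When $\varsigma>0$, the first term of Theorem 7 describes the initial phase of learning. The second term can be made arbitrarily small by decreasing $\beta$. Our optimality claim concerns the rate in the first term.

## 5 Related Work and Conclusion

Finite-time analyses of Gradient TD include Liu et al. (2015), Dalal, Szörényi and Thoppe (2020), Kaledin et al. (2020), and Haque, Khodadadian and Maguluri (2024). Yao (2023) and Qian and Zhang (2023) study variants with a single step-size. These works analyze particular recursions. The contraction rates for GTD that we know from this literature are governed by the smallest eigenvalue of $A^TA$, which corresponds to a time constant of order $\kappa^2$ or more. Sharifnassab and Sutton (2023) trace the slowness of gradient-based value estimation to conditioning. In Theorem 4 every hard matrix $A$ is a multiple of the identity, and the additional factors come from sampling.

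For stochastic optimization, Kidambi et al. (2018) and Ganesh et al. (2023) give limits on heavy ball and Nesterov momentum with constant parameters. Jain et al. (2018) show that a different momentum scheme accelerates least squares. The closest precedents for GTD-MM are aggregated momentum (Lucas et al. 2019) and SGD with memory (Yarotsky and Velikanov 2024; Yarotsky 2025). Yarotsky uses power-law filters, approximated by geometrically spaced buffers, and balances acceleration against noise in the frequency domain. We borrow that idea. The new difficulty for GTD is that two noisy updates feed each other through a matrix $H$ that need not commute with $A^TA$.

Several of our tools are classical. Polynomial lower bounds for linear equations appear in Nemirovsky (1992), and the projection in Lemma 2 follows Hoeffding (1948). Lemma 3 is a Phragmén–Lindelöf argument, and the choice of $K$ follows Bode's (1945) trade-off between gain and phase. Step 3 of Theorem 7 is a mean square small-gain argument in the style of Willems and Blankenship (1971). On-policy second moment bounds like Lemma 1 are used for TD(0) by Lakshminarayanan and Szepesvári (2018).

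We have determined how far linear momentum can improve the initial rate of GTD, jointly in the conditioning, the dimension and the distribution shift. We have not determined whether a single heavy ball term with a time-varying schedule can attain $\tau$. The corresponding optimal rates for GTD2 and for Markovian samples also remain open.

# Appendix

## A1 Proof of Lemma 6

We take $c_1\le1/4$. The implied constants below do not depend on $c_0$ or $c_1$. Put

$$
\nu=\kappa\sigma\in[1,2\kappa],\qquad \ell(x)=1+\frac{\log x}L,\qquad \lambda=\ell(\nu).
$$

For $x\ge1$ we have

$$
\ell(x)\le1+\frac xL,\qquad \ell(x)^4\lesssim1+\frac xL,\qquad \zeta\kappa+x\le\Lambda\Big(1+\frac xL\Big). \tag{17}
$$

Since $\log\nu\le L+\log(d_*\sigma)$, we also have $\lambda\le2+\max\{0,\log(d_*\sigma)\}$. Hence

$$
\lambda^6\lesssim1+d_*\sigma\lesssim d_* . \tag{18}
$$

**Step 1: size of the filters.** Let $|z|\ge\rho$. From $|z|^2=1+2\operatorname{Re}s+|s|^2$ we get

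$$
\operatorname{Re}s\ge-c_1\beta-|s|^2/2. \tag{19}
$$

Since $\beta\le\beta_k\le1/2$, it follows that $|s+\beta_k|^2\ge(|s|^2+\beta_k^2)/2$. Thus $|E_k|\asymp2^k/(x+2^k)$.

The poles of the $E_k$ lie in $[0,\rho)$. The segment $[0,\rho]$ subtends an angle of at most $\pi/2$ at $z$, because $z$ is outside the open disc with that diameter. The values $E_k(z)$ therefore lie in one quarter-plane. For nonnegative weights $w_k$, this gives

$$
\Big|\sum_kw_kE_k\Big|\ge\frac1{\sqrt2}\sum_kw_k|E_k| . \tag{20}
$$

In particular, $B\ne0$.

If $|s|\le2$, then $x\lesssim2^N$. Splitting the following sums at $2^k\asymp x$ gives

$$
\sum_{k=1}^N\frac1{x+2^k}\asymp\frac{1+\log x}x,\qquad \sum_{k=1}^N\frac{2^{k/2}}{(1+k/L)(x+2^k)}\asymp\frac1{\sqrt x\,\ell(x)} .
$$

Consequently, for $|s|\le2$,

$$
|K|\asymp\frac{\alpha\,\ell(x)}x,\qquad |B|^2\asymp\frac1{x^2}+\frac1{Lx\,\ell(x)^2}\ \ge\ \frac{1+x/L}{x^2\ell(x)^2}. \tag{21}
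$$

The upper bounds hold for all $|z|\ge\rho$, so $|B|\lesssim1$.

By (19), $\operatorname{Re}E_k\ge\frac34|E_k|^2-|s||E_k|$. Sum this with the weights in $K$ and use (20). Among the positive terms, keep $k=0$ and one $k\ge1$ with $2^k\asymp x$. For $|s|\le2$, this yields

$$
\operatorname{Re}D\ge c\,\frac{\beta\nu^2}{x^2}\Big(1+\frac xL\Big)-c_1\beta-\frac{|s|^2}2-\sqrt2\,|s|\,\sigma^2|K| . \tag{22}
$$

**Step 2: the resonant set.** Let

$$
\mathcal R=\{z:\ |z|\ge\rho,\ \ |s|/2\le\sigma^2|K|\le2|s|\}.
$$

Outside $\mathcal R$ we have $|D|\ge(|s|+\sigma^2|K|)/3>0$. For $|s|\le2$, (21) gives

$$
|s|+\sigma^2|K|\gtrsim\beta(x-1+1/x)\gtrsim\beta x .
$$

Hence

$$
|D|\gtrsim\beta x+\sigma^2|K|\qquad\text{on the circle, outside }\mathcal R. \tag{23}
$$

On $\mathcal R$, the upper bound for $|K|$ gives $x^2\lesssim\nu^2\ell(x)$. Because $\ell(x)=\lambda+L^{-1}\log(x/\nu)$, this implies $x\lesssim\nu\sqrt\lambda$. By (18), $|s|\lesssim\beta\tau$, so $|s|\le2$ when $c_0$ is small. The two-sided bounds now apply and give $x^2\asymp\nu^2\ell(x)$. Thus, on $\mathcal R$,

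$$
x\asymp\nu\sqrt\lambda,\qquad\ell(x)\asymp\lambda,\qquad|s|\asymp\sigma^2|K|\asymp\beta\nu\sqrt\lambda . \tag{24}
$$

Put $\Gamma=\beta(1+\nu/L)/\lambda$. By (17), $\Gamma\ge\beta$. On $\mathcal R$, the first term of (22) is at least an absolute constant times $\Gamma$. The last two terms total at most $4|s|^2$ in size, and

$$
|s|^2/\Gamma\lesssim\beta\nu L\lambda^2\lesssim\beta\tau\le c_0 .
$$

For small enough $c_0$ and $c_1$, we conclude that $\operatorname{Re}D\gtrsim\Gamma$ on $\mathcal R$. So $D$ has no zeros in $|z|\ge\rho$.

**Step 3: averages over the resonant set.** On the circle $z=\rho\mathrm e^{i\vartheta}$, $|\vartheta|\le\pi$, we have $x\asymp1+|\vartheta|/\beta$. Each majorant $f(x)$ used below changes by a bounded factor when $x$ does. Therefore

$$
\langle f(x)\rangle\lesssim\beta\int_1^\infty f(x)\,dx .
$$

The function $1/D$ is analytic in $|z|\ge\rho$ and vanishes at infinity. Hence $\langle\operatorname{Re}D/|D|^2\rangle=0$. Outside $\mathcal R$, (22) and (23) give

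$$
-\frac{\operatorname{Re}D}{|D|^2}\le C\Big(1+\frac1{\beta x^2}\Big),
$$

and the right side has bounded average. Since $\operatorname{Re}D\gtrsim\Gamma$ on $\mathcal R$, we obtain

$$
\langle\mathbf 1_{\mathcal R}|D|^{-2}\rangle\lesssim\frac1\Gamma=\frac\lambda{\beta(1+\nu/L)}\le\frac1\beta . \tag{25}
$$

On $\mathcal R$, (17), (21) and (24) give

$$
|sB|^2\lesssim\beta^2\Big(1+\frac\nu{L\lambda}\Big),\qquad \sigma^2|K|^2\lesssim\beta^2\kappa^2\lambda,
$$

$$
\bar h\lesssim\frac{\sqrt\lambda\,\Lambda}\kappa\Big(1+\frac\nu L\Big),\qquad \frac{\sigma+\zeta}{\sigma^2|B|^2}\lesssim\frac{\kappa\lambda^3(\nu+\zeta\kappa)}{1+\nu/L}\le\kappa\Lambda\lambda^3 .
$$

Combine these with (25), using (17) and $F=G/(\sigma B)$:

$$
\begin{aligned}
\langle\mathbf 1_{\mathcal R}|J|^2\rangle&\lesssim\beta\,\frac{\lambda+\nu/L}{1+\nu/L}\lesssim\beta, &
\langle\mathbf 1_{\mathcal R}|G|^2\rangle&\lesssim\frac{\alpha\lambda^2}{1+\nu/L}\lesssim\alpha,\\
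\langle\mathbf 1_{\mathcal R}\bar h|G|^2\rangle&\lesssim\beta\kappa\Lambda\lambda^3, &
\langle\mathbf 1_{\mathcal R}\bar h|F|^2\rangle&\lesssim\frac{\beta\kappa^2\Lambda^2\lambda^6}{\sigma+\zeta}.
\end{aligned}\tag{26}
$$

**Step 4: averages over the rest of the circle.** Outside $\mathcal R$, (23) gives

$$
|D|^{-2}\lesssim\frac1{\beta^2x^2},\qquad|J|^2\lesssim|B|^2,\qquad|G|^2\lesssim\frac{|K|}{\beta x}\lesssim\frac{\kappa^2\ell(x)}{x^2}.
$$

Since $\int_1^\infty dx/(Lx\,\ell(x)^2)=1$, these have averages $O(1/\beta)$, $O(\beta)$ and $O(\alpha)$. With (25) and (26), this proves the first three bounds in (10). The fourth follows from the first, because on the whole circle

$$
|K/B|^2\lesssim\frac{\alpha^2\ell(x)^4}{1+x/L}\lesssim\alpha^2 .
$$

It remains to prove (11). Outside $\mathcal R$,

$$
|G|^2\lesssim\frac{g(x)}{\sigma^2},\qquad g(x)=\min\Big\{1,\frac{\nu^4\ell(x)^2}{x^4}\Big\}.
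$$

We split the integrals below at $x=\nu$. For $x\le\nu$ we use $\ell(x)\le\lambda$ and $\log\nu\le L\lambda$. For $x\ge\nu$ we use $\ell(x)\lesssim\lambda(x/\nu)^{1/8}$. First,

$$
\langle\mathbf 1_{\mathcal R^c}\bar h|G|^2\rangle\lesssim\frac{\beta\kappa}{\nu^2}\int_1^\infty\Big(\zeta\kappa+x+\frac{\nu^2}x\Big)g(x)\,dx\lesssim\beta\kappa\Lambda\lambda^2 . \tag{27}
$$

Next, (17) and (21) give $\kappa\bar h/|B|^2\lesssim\Lambda\,\ell(x)^2(x^2+\nu^2)$. Therefore

$$
\langle\mathbf 1_{\mathcal R^c}\bar h|F|^2\rangle\lesssim\frac{\beta\kappa^3\Lambda}{\nu^4}\int_1^\infty\ell(x)^2(x^2+\nu^2)\,g(x)\,dx\lesssim\frac{\beta\kappa^3\Lambda\lambda^4}\nu\le\frac{\beta\kappa^2\Lambda^2\lambda^4}{\sigma+\zeta}, \tag{28}
$$

where the last step uses $\nu+\zeta\kappa\le\nu\Lambda$. Adding (27) and (28) to the corresponding bounds in (26), and applying (18), proves (11). ∎
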